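# Beyond Shifting: Elementary Sets and the Width of Disjunctive Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Gebser, Lee and Lierler characterized minimal unfounded sets by elementary sets, and later showed that disjunction can be shifted away when no elementary set contains two atoms of one head. We show that elementary sets also govern the programs for which shifting fails. We define the *width* of a program from the way certain elementary sets cut its heads and bodies.

The stable models of a program with $n$ atoms and width $w$ are the common stable models of $O(2^w n^2)$ programs, each of which is nondisjunctive or has at most one positive atom per body. Given a bound $w$ on the width, stability can be decided, and a minimal unfounded set found, in deterministic time $2^{O(w)}$ times a polynomial. Programs known to have logarithmic width therefore reduce to SAT. They include all head-elementary-set-free and all body-cycle-free programs. We do not provide an efficient test for width.

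Unconditionally, the factor $2^w$ is optimal up to a polynomial among such representations that keep the atoms and remain correct under added facts. Moreover, every subgraph-closed restriction on the cuts either forces logarithmic width or leaves the existence of a stable model $\Sigma_2^p$-complete.

## Introduction

Lin and Zhao (2004) described stable models by the loop formulas of all loops, and Gebser and Schaub (2005) found that many loops are redundant. Gebser, Lee and Lierler (2006) carried this refinement over to disjunctive programs. They introduced elementary sets and proved that the minimal unfounded sets are the unfounded sets that are elementary for the relevant part of a program. They proposed using these sets in solvers wherever they can be computed efficiently.

This raises the question of where they can be. Existence of a stable model is $\Sigma_2^p$-complete for disjunctive programs (Eiter and Gottlob 1995), so some restriction is needed. The standard one ensures that head atoms can be *shifted* into the body (Gelfond et al. 1991). Shifting is correct for head-cycle-free programs (Ben-Eliyahu and Dechter 1994). More generally, it is correct for *head-elementary-set-free* (HEF) programs, in which no elementary set contains two atoms of a head (Gebser, Lee and Lierler 2011).

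We go past the point where shifting stops being correct. Heads that lie inside an elementary set turn out to be harmless by themselves, however many there are. They become costly when another elementary set *cuts* many of them at once, and only if that set also cuts many bodies.

To make this precise, we shift a program along an order of its atoms. The resulting nondisjunctive program detects an elementarily unfounded set whenever the order is compatible with the heads that the set cuts. The width of a program measures how unlikely a random order is to be compatible. We show that width bounds both the number of shifts needed and the time needed to find an elementarily unfounded set. We then show in which senses the result cannot be improved. Proofs are collected in the last section.

## Ordered Shifts

### Review of Unfounded Sets and Elementary Sets

A *program* $\Pi$ is a finite set of rules
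$$A \leftarrow B, F \tag{1}$$
where the head $A$ and the positive body $B$ are sets of atoms, and $F$ consists of expressions *not* $a$ and *not not* $a$. The program is *nondisjunctive* if $|A|\le 1$ in every rule, and *dual-normal* if $|B|\le 1$ in every rule with a nonempty head. We write $n$ for the number of atoms of $\Pi$ and $|\Pi|$ for its length. All sets of atoms consist of atoms of $\Pi$, and logarithms are binary.

The dependency graph has edges from $A$ to $B$ for every rule (1). Its strongly connected components are the *components* of $\Pi$.

Let $X$ be a model of $\Pi$. A rule (1) is *applicable* if $X\models B,F$. Its *true head* $A\cap X$ is then nonempty. An applicable rule *supports* a set $Y\subseteq X$ if
$$A\cap X\subseteq Y \quad\text{and}\quad B\cap Y=\emptyset .$$
A nonempty set $Y\subseteq X$ is *unfounded* if no rule supports it. The model $X$ is stable iff it has no unfounded subset (Leone, Rullo and Scarcello 1997; Lee 2005). Consequently, for a set $D$ of atoms added as facts:

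> (∗) $X$ is a stable model of $\Pi\cup D$ iff $X$ is a model of $\Pi$, $D\subseteq X$, and $X\setminus D$ contains no unfounded set of $\Pi$.

A nonempty set $Y$ is *elementary* for $\Pi$ if, for each nonempty proper subset $Z$, some rule (1) has $\emptyset\ne A\cap Y\subseteq Z$ and $\emptyset\ne B\cap Y\subseteq Y\setminus Z$. Every elementary set lies within one component.

We call a nonempty set $Y\subseteq X$ *elementary w.r.t. $X$* if each nonempty proper subset of $Y$ is supported by a rule whose positive body meets $Y$. In the notation of Gebser, Lee and Lierler (2006), this says that $Y$ is a singleton or is elementary for $\Pi_{X,Y}$. Such a set is elementary for $\Pi$. If it is also unfounded, it is *elementarily unfounded*. By their Proposition 5 and its disjunctive version, the elementarily unfounded subsets of $X$ are exactly its minimal unfounded subsets.

### Critical Sets and the Head Graph

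The *shift* of $\Pi$ replaces each rule (1) with $A\neq\emptyset$ by one rule for each $a\in A$. That rule has head $a$, and its body consists of $B$, $F$, and *not* $a'$ for all other $a'\in A$. The shift has the same models as $\Pi$, but it loses the supports whose true head has more than one atom. We single out the elementary sets that have no other support.

A set $Y$ is *critical* w.r.t. a model $X$ if

- $Y$ is elementary w.r.t. $X$, and
- every rule that supports $Y$ has at least two atoms in its true head.

In particular, every elementarily unfounded set is critical.

The *head graph* of $\Pi$ is an undirected graph on the atoms. Two distinct atoms are adjacent if, for some model $X$, both belong to the true head of a rule that supports a critical set.

For example, let $\Pi_1$ be the program
$$p\leftarrow r \qquad q\leftarrow r\qquad r\leftarrow p,q\qquad p\,;r\leftarrow .$$
Its models are $\{p\}$ and $\{p,q,r\}$. The first has no critical sets. The second has two: $\{q,r\}$, which is unfounded, and $\{p,r\}$, which the last rule supports. So the head graph has a single edge, joining $p$ and $r$.

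The head graph records exactly whether shifting can go wrong.

**Proposition 1.** *The head graph of $\Pi$ has no edges iff, for every set $D$ of facts, $\Pi\cup D$ and its shift have the same stable models.*

For instance, $\Pi_1\cup\{q\}$ has the stable model $\{p,q,r\}$, while its shift has none.

### Shifting Along an Order

Let $<$ be a linear order of the atoms. The *ordered shift* $\Pi_<$ replaces each rule (1) by the constraint
$$\leftarrow B,\ F,\ \{\mathit{not}\ a : a\in A\}$$
together with, for each $a\in A$, the rule
$$a\leftarrow B,\ F,\ \mathit{not\ not}\ a,\ \{\mathit{not}\ a' : a'\in N_a\}. \tag{2}$$
Here $N_a$ consists of the atoms of $A\setminus\{a\}$ that are smaller than $a$ or are not adjacent to $a$ in the head graph.

The program $\Pi_<$ is nondisjunctive and has the same models as $\Pi$. Rule (2) is applicable iff (1) is applicable, $a$ is the least atom of its true head, and $a$ is adjacent to all other atoms of that true head.

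**Theorem 1.** *A set $X$ is a stable model of $\Pi$ iff it is a stable model of $\Pi_<$ for every order $<$.*

Consider the nonstable model $\{p,q,r\}$ of $\Pi_1$. If $r<p$, the disjunction supports $r$, and the ordered shift accepts the model. If $p<r$, it supports $p$, and the unfounded set $\{q,r\}$ is detected.

An order can also be applied to bodies. For a component $C$, the *dual shift* $\Pi^{<,C}$ keeps in each positive body $B$ only the greatest atom of $B\cap C$, if there is one. Every other $b\in B$ is replaced by *not not* $b$. This program is dual-normal and again has the same models as $\Pi$.

The *shifts along* $<$ are $\Pi_<$ and the programs $\Pi^{<,C}$ for all components $C$. There are at most $n+1$ of them, each of length $O(|\Pi|^2)$.

## Programs of Small Width

### Cuts and Width

Theorem 1 uses all $n!$ orders. To see how many are needed, we ask what an order must do for one critical set.

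Let $Y$ be critical w.r.t. $X$, and let $C$ be the component containing $Y$.

- The *head cut* of $Y$ consists of the pairs $(a,a')$ of adjacent atoms with $a\in Y$ and $a'\notin Y$ that lie in the true head of an applicable rule with $B\cap Y=\emptyset$.
- The *body cut* of $Y$ consists of the pairs $(b,b')$ with $b\in Y$ and $b'\in C\setminus Y$ that lie in the positive body of an applicable rule with $A\cap X\subseteq Y$.

Each cut is a bipartite graph between $Y$ and its complement. An order *respects* a cut if, in every pair, the atom outside $Y$ is the smaller one. The *entropy* of a cut is $-\log \pi$, where $\pi$ is the probability that a uniformly random order respects it.

**Definition 1.** The *width* of $\Pi$ is the least $w\ge0$ such that every critical set, w.r.t. every model, has a head cut or a body cut of entropy at most $w$.

The choice between the two cuts is made separately for each set, even within one component. In $\Pi_1$, the head cut of $\{p,r\}$ is empty, and each cut of $\{q,r\}$ is a single pair. So $\Pi_1$ has width 1.

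**Proposition 2.** *A cut with $c$ pairs has entropy at most $2c$. A cut without $k+1$ disjoint pairs has entropy at most $k\log n$.*

Several known classes therefore have small width.

- HEF programs have width 0, because their head graphs have no edges. By Proposition 1, so does every program whose shift remains correct under added facts.
- *Body-cycle-free* programs (Fichte, Truszczyński and Woltran 2015) have width 0. No rule with a nonempty head has two positive body atoms in one component, so all body cuts are empty.
- If there are $k$ atoms such that no head has two atoms outside them, the width is at most $k\log n$. Such atoms form a backdoor to normality (Fichte and Szeider 2015).
- If all elementary sets have at most $k$ atoms, the width is at most $k\log n$.

Small width does not limit the number of heads inside an elementary set. Take any nondisjunctive program, replace each head $a$ by $a\,;a'$ with a new atom $a'$, and add $a\leftarrow a'$ and $a'\leftarrow a$. A critical set contains both or neither of $a$ and $a'$, so the width is 0. Yet shifting loses every nonempty stable model.

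For a more familiar example, consider Strategic Companies (Cadoli, Eiter and Gottlob 1997) with two producers per product. Each product gives a disjunctive fact, and each coalition controlling a company gives a nondisjunctive rule. A critical set is then a minimal nonempty group of companies in $X$ none of which is controlled by companies of $X$ outside the group. The width is $O(\log n)$ if each such group shares $O(\log n)$ products with outsiders. Competition inside a group is unrestricted.

### Replacing a Program by Few Shifts

A family $\mathcal O$ of orders is *sufficient* for $\Pi$ if every critical set, w.r.t. every model, has a cut that is respected by some member of $\mathcal O$. We take such families to be nonempty.

**Theorem 2.** *Let $\Pi$ be a program.*

*(a) If $\mathcal O$ is sufficient, then for every set $D$ of facts, the stable models of $\Pi\cup D$ are the common stable models of the programs $\Pi'\cup D$, where $\Pi'$ ranges over the shifts along members of $\mathcal O$.*

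*(b) If $\Pi$ has width at most $w$, some sufficient family has at most $\lceil 2^{w+1}n\rceil$ members.*

*(c) From integers $n$ and $w$ alone, one can construct in deterministic time $2^{O(w)}n^{O(1)}$ a family that is sufficient for every program of width at most $w$ on $n$ given atoms.*

### Deciding Stability: Small Width

Theorem 2 is not yet an algorithm, because ordered shifts refer to the head graph, whose definition ranges over all models. We avoid computing this graph. Starting from the rules that the ordinary shift keeps, we admit a further rule only when it is found to support a critical set. Its true head is then known to be a clique of the head graph.

**Theorem 3.** *There is a deterministic algorithm that, given a program $\Pi$, a model $X$, a set $U\subseteq X$ and a sufficient family $\mathcal O$, finds an elementarily unfounded subset of $U$ or reports that $U$ has no unfounded subset. It runs in time $|\mathcal O|\cdot|\Pi|^{O(1)}$. Given an integer bound $w$ on the width instead of $\mathcal O$, it runs in time $2^{O(w)}|\Pi|^{O(1)}$.*

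If the given bound is too small, a returned set is still unfounded, but a negative report may be wrong.

**Corollary 1.** *Fix a constant $c$. For programs of width at most $c\log n$:*

*(a) one can decide in polynomial time whether a model is stable, and whether a subset of it is elementarily unfounded;*

*(b) existence of a stable model, also of one containing a given atom, reduces to SAT in polynomial time;*

*(c) if the program is negation-free, a minimal model can be computed from any given model in polynomial time.*

## Lower Bounds

### The Factor $2^w$

Theorem 2 represents $\Pi$ by nondisjunctive and dual-normal programs of total length $2^w|\Pi|^{O(1)}$. No other choice of such programs gives a smaller base in general.

**Theorem 4.** *Fix $k\ge3$. For all large $N$, there is a program $\Pi$ with $n=\Theta(N^2)$ atoms, length $O(n)$ and width at most $w=k\log N$ that has the following property. Let $\Pi^1,\dots,\Pi^t$ be nondisjunctive or dual-normal programs over the same atoms. Suppose that, for every set $D$ of facts, the stable models of $\Pi\cup D$ are the common stable models of the programs $\Pi^i\cup D$. Then their total length is at least $2^w/n^3$.*

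Since $k$ is arbitrary, no bound of the form $2^{(1-\varepsilon)w}|\Pi|^{O(1)}$ is possible. This needs no complexity assumption.

### Other Restrictions on Cuts

Each unit of width can hold one universally quantified variable.

**Proposition 3.** *From a formula $\exists \mathbf x\,\forall y_1\dots y_h\,\Phi$ with $\Phi$ in DNF, one can construct in polynomial time a program that has a stable model iff the formula is true. Its width is at most $h$, and all its cuts are matchings.*

One might still hope that some other condition on cuts admits more programs. Regard a cut as a bipartite graph without isolated vertices, up to isomorphism. A *cut condition* is a class of pairs of such graphs that is closed under passing to a subgraph in either coordinate. A program *satisfies* the condition if the pair (head cut, body cut) of each critical set belongs to the class.

**Theorem 5.** *Let $\mathcal C$ be a cut condition. If there is a $k$ such that, in every pair of $\mathcal C$, one of the graphs has no matching of size $k+1$, then all programs satisfying $\mathcal C$ have width at most $k\log n$. Otherwise, existence of a stable model is $\Sigma_2^p$-complete for these programs.*

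### Heads and Bodies Are Not Symmetric

The definition of an elementary set is symmetric in heads and bodies, but our two cuts are not. A head pair counts only if it lies in an elementary set, whereas a body pair counts whenever it lies in a component. Unless $\mathsf P=\mathsf{NP}$, this difference cannot be removed.

**Proposition 4.** *Deciding stability is $\mathsf{coNP}$-complete for negation-free programs in which no elementary set contains two atoms of one positive body.*

## Comparison

The closest earlier result is the shifting theorem for HEF programs (Gebser, Lee and Lierler 2011). It corresponds to Theorem 1 for a head graph without edges, where all orders give the same program. Our Lemma 1 extends the idea behind it from the shifted program to larger sets of rules. Ji, Wan and Xiao (2015) studied further classes that admit shifting. Eiter et al. (2004) studied the elimination of disjunction under added facts, and Proposition 1 is a criterion of that kind in terms of elementary sets. Theorems 2 and 3 apply also when the criterion fails.

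Angiulli et al. (2014) compute minimal models of HEF theories in polynomial time. Corollary 1(c) extends this to logarithmic width.

Fichte and Szeider (2015) reduce programs to SAT with overhead exponential in the size $k$ of a backdoor to normality. Given such a backdoor, placing each of its atoms at the beginning or at the end yields a sufficient family of $2^k$ orders. So Theorem 3 has the same exponential dependence. A backdoor must meet every proper disjunction, whereas width counts only what a single critical set cuts. Bounded treewidth is a different source of tractability, and we do not claim to cover it.

Several ingredients come from elsewhere. Choosing one atom from each head is Horn strengthening (Selman and Kautz 1996). Dix, Gottlob and Marek (1996) used families of shifted programs to define other semantics. Making a random choice that suits one unknown solution, and then derandomizing, follows color-coding (Alon, Yuster and Zwick 1995). Lemma 4 is in the spirit of the comparison between linear extensions and graph entropy by Kahn and Kim (1995). Proposition 3 adapts the reduction of Eiter and Gottlob (1995).

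## Conclusion

We have shown that elementary sets control the cost of disjunction beyond the programs that can be shifted. The relevant quantity is the entropy of the cuts that critical sets make in heads and bodies. It gives a representation by nondisjunctive and dual-normal programs whose exponential factor is optimal in the worst case. Given a logarithmic bound on it, elementarily unfounded sets can be found in polynomial time.

Our algorithm needs the bound as input, and we do not know how to obtain good bounds in general. Even recognizing HEF programs is $\mathsf{coNP}$-complete (Fassetti and Palopoli 2010). Without a bound, the algorithm can still serve as a sound test that is run before a full minimality check.

## Proofs

In Lemmas 1–3, $X$ is a model of $\Pi$. For a set $R$ of applicable rules, a nonempty subset of $X$ is *$R$-unfounded* if no rule of $R$ supports it. Let $R_1$ be the set of applicable rules whose true head is a singleton. Cliques are cliques of the head graph, and singletons count as cliques.

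**Lemma 1.** *Let $R\supseteq R_1$, and let $Y$ be a minimal $R$-unfounded set. Then $Y$ is critical, and the true head of every rule that supports $Y$ is a clique.*

**Proof.** Let $Z$ be a nonempty proper subset of $Y$. By minimality, some rule of $R$ supports $Z$. Its true head lies in $Y$, but it does not support $Y$, so its positive body meets $Y$. Hence $Y$ is elementary w.r.t. $X$. No rule of $R_1$ supports $Y$, so $Y$ is critical. The last claim follows from the definition of the head graph. ∎

**Proof of Proposition 1.** The unfounded sets of the shift are the $R_1$-unfounded sets. They include the unfounded sets of $\Pi$.

*Left to right:* Suppose $X\setminus D$ contains an $R_1$-unfounded set, and take a minimal one. A rule supporting it would have two true head atoms, which would be adjacent by Lemma 1. So the set is unfounded for $\Pi$. Now apply (∗).

*Right to left:* If there is an edge, some set $Y$ is both critical and supported w.r.t. some model $X$. Let $D=X\setminus Y$. All nonempty subsets of $Y$ are supported, so $X$ is stable for $\Pi\cup D$. But $Y$ is $R_1$-unfounded, so $X$ is not stable for the shift. ∎

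**Lemma 2.** *If $U\subseteq X$ contains an unfounded set of a shift along some order, then $U$ contains an unfounded set of $\Pi$.*

**Proof.** A dual shift has the same applicable rules and true heads as $\Pi$, with smaller positive bodies. So its unfounded sets are unfounded for $\Pi$.

For $\Pi_<$, let $R$ be the set of applicable rules whose true head is a clique. If a rule of $R$ supports a set, then so does rule (2) for the least atom of its true head. Hence every unfounded set of $\Pi_<$ is $R$-unfounded. Take a minimal $R$-unfounded set $Y\subseteq U$. By Lemma 1, any rule supporting $Y$ belongs to $R$. So no rule supports $Y$. ∎

**Lemma 3.** *Let $Y$ be a critical set in component $C$, and let (1) be an applicable rule that does not support $Y$.*

*(a) If $<$ respects the head cut of $Y$, then no rule (2) obtained from (1) supports $Y$.*

*(b) If $<$ respects the body cut of $Y$ and $A\cap X\subseteq Y$, then $B\cap C$ is nonempty and its greatest atom lies in $Y$.*

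**Proof.** (a) Suppose rule (2) for $a$ supports $Y$. Then $a\in Y$ and $B\cap Y=\emptyset$. Since (1) does not support $Y$, its true head has an atom $a'\notin Y$. Since (2) is applicable, $a'$ is adjacent to $a$ and $a<a'$. But then $(a,a')$ is in the head cut, which requires $a'<a$.

(b) Since (1) does not support $Y$, there is some $b\in B\cap Y$, and $b\in C$. For every $b'\in (B\cap C)\setminus Y$, the pair $(b,b')$ is in the body cut, so $b'<b$. ∎

**Proof of Theorems 1 and 2(a).** All the programs involved have the same models, so we may use (∗). By Lemma 2, a stable model of $\Pi\cup D$ is stable for $\Pi'\cup D$ whenever $\Pi'$ is a shift along some order.

Conversely, suppose $X\setminus D$ contains an unfounded set of $\Pi$, and let $Y$ be a minimal one. Then $Y$ is critical. If $<$ respects its head cut, $Y$ is unfounded for $\Pi_<$ by Lemma 3(a). If $<$ respects its body cut, $Y$ is unfounded for $\Pi^{<,C}$ by Lemma 3(b). This proves Theorem 2(a). For Theorem 1, take $D=\emptyset$ and any order that places $Y$ last. ∎

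**Proof of Proposition 2.** Generate a random order by sorting independent uniform numbers $x_a\in[0,1]$. A cut with $c$ pairs involves at most $2c$ atoms. With probability at least $2^{-2c}$, those inside $Y$ have $x_a>1/2$ and those outside have $x_a<1/2$. The order then respects the cut.

If there are no $k+1$ disjoint pairs, König's theorem gives a vertex cover with at most $k$ atoms. An order respects the cut if it begins with the cover atoms outside $Y$ and ends with those inside $Y$. This has probability at least $n^{-k}$. ∎

**Proof of Theorem 2(b).** Choose $\lceil 2^{w+1}n\rceil$ orders independently at random. They all fail for a given pair $(X,Y)$ with probability at most $(1-2^{-w})^{2^{w+1}n}\le e^{-2n}$. There are at most $3^n$ pairs, and $3^ne^{-2n}<1$. ∎

For part (c), we show that the orders respecting a cut contain a large box.

**Lemma 4.** *For a cut of entropy at most $w$, there are numbers $y_a\in[0,1]$, one for each atom, such that $y_a+y_{a'}\le1$ for every pair $(a,a')$ of the cut and $\prod_a y_a\ge 2^{-4w}$.*

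**Proof.** Let $P\subseteq[0,1]^n$ be the polytope defined by these inequalities, and let $\beta$ be the maximum of $\prod_a y_a$ over $P$. Generate a random order from numbers $x_a$ as above. Put $y_a=1-x_a$ for $a\in Y$, and $y_a=x_a$ otherwise. Up to a null set, the order respects the cut iff $y\in P$. So $P$ has volume $\pi\ge 2^{-w}$.

Let $K$ be a minimum vertex cover of the cut, and let $k=|K|$. By König's theorem, the cut has $k$ disjoint pairs. They are respected independently, so $\pi\le 2^{-k}$.

Fix the coordinates $y_K$. No pair has both atoms outside $K$, so the corresponding section of $P$ is empty or is a box $\prod_{a\notin K}[0,u_a]$. Let $f(y_K)\le 1$ be its volume. The upper corner of the box belongs to $P$, so $f(y_K)\prod_{a\in K}y_a\le\beta$. Therefore
$$\pi=\int f\ \le\ \int\sqrt f\ \le\ \sqrt\beta\,\Big(\int_0^1 y^{-1/2}\,dy\Big)^{k}=2^k\sqrt\beta\ \le\ \sqrt\beta/\pi .$$
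Hence $\beta\ge\pi^4\ge2^{-4w}$. ∎

**Proof of Theorem 2(c).** We use the following theorem of Linial et al. (1997). Given $M$, $n$ and $\varepsilon$, one can construct deterministically, in time polynomial in $Mn/\varepsilon$, a subset of $\{1,\dots,M\}^n$ that meets every product set $S_1\times\dots\times S_n$ with at least $\varepsilon M^n$ elements.

Take $M=2^{4w+1}n$ and $\varepsilon=2^{-4w-1}$. Turn each constructed point into an order by sorting the atoms by their coordinates, breaking ties arbitrarily.

Consider a cut of entropy at most $w$, with numbers $y_a$ from Lemma 4. Let $S_a$ consist of the $\lfloor y_aM\rfloor$ largest values if $a\in Y$, and of the $\lfloor y_aM\rfloor$ smallest values otherwise. For a pair $(a,a')$ of the cut, $y_a+y_{a'}\le1$ implies that all values in $S_{a'}$ are below all values in $S_a$. So every point of $\prod_a S_a$ gives an order that respects the cut.

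Each $y_a$ is at least $2^{-4w}$, so $y_aM\ge2n$. It follows that
$$\prod_a\frac{|S_a|}{M}\ \ge\ \Big(1-\frac1{2n}\Big)^n\prod_a y_a\ \ge\ \varepsilon .$$
Hence one of the constructed points lies in $\prod_a S_a$. ∎

**Proof of Theorem 3.** We first describe a procedure FIND$(R,V)$ for a set $R$ of applicable rules and a set $V\subseteq X$. For each order in $\mathcal O$, it makes two kinds of attempts.

1. Start with $Z=V$. While some rule of $R$ has $B\cap Z=\emptyset$ and the least atom of its true head in $Z$, remove that atom from $Z$. Return $Z$ if it ends up nonempty.
2. For each $a\in V$, with component $C$, start with $Z=\{a\}$. For every rule of $R$ whose true head lies in $Z$, add the greatest atom of $B\cap C$ to $Z$, and repeat until nothing changes. Abandon $a$ if such a rule has $B\cap C=\emptyset$. Otherwise return $Z$ if $Z\subseteq V$.

The procedure fails if no attempt returns a set. It takes time $|\mathcal O|\cdot|\Pi|^{O(1)}$, and any set it returns is an $R$-unfounded subset of $V$.

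*Claim.* Suppose that $R\supseteq R_1$ and that all true heads in $R$ are cliques. If $V$ contains an $R$-unfounded set, then FIND$(R,V)$ succeeds.

Take a minimal such set $Y$. It is critical by Lemma 1, so some order in $\mathcal O$ respects one of its cuts.

- Suppose the order respects the head cut. For each rule of $R$, rule (2) for the least true head atom is applicable, because the true head is a clique. By Lemma 3(a), either that atom is outside $Y$ or $B$ meets $Y$. So attempt 1 maintains $Y\subseteq Z$ and succeeds.
- Suppose it respects the body cut. By Lemma 3(b), attempt 2 with any $a\in Y$ maintains $Z\subseteq Y$ and is not abandoned. So it succeeds.

This proves the claim.

The algorithm starts with $R=R_1$ and repeats the following steps.

- Call FIND$(R,U)$. If it fails, report that $U$ has no unfounded subset. Otherwise let $Y$ be the result.
- While FIND$(R,Y\setminus\{a\})$ succeeds for some $a\in Y$, replace $Y$ by the result.
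- If no rule of $\Pi$ supports $Y$, return $Y$. Otherwise add a supporting rule to $R$.

The hypothesis of the claim holds initially. If it holds in some round, the second step ends with a minimal $R$-unfounded set. By Lemma 1, the true head of the added rule is a clique, so the hypothesis holds in the next round too.

Every unfounded set is $R$-unfounded. Hence a negative report is correct, and a returned set is a minimal unfounded set. Each round except the last adds a new rule, and each makes $O(n^2)$ calls to FIND. This gives the first time bound. The second follows from Theorem 2(c). ∎

**Proof of Corollary 1.** For (a), apply Theorem 3 with $U=X$. A set $Y$ is elementarily unfounded iff the algorithm returns $Y$ itself on $U=Y$. Part (b) follows from (a) and the Cook–Levin theorem.

For (c), let $Y$ be unfounded w.r.t. $X$. Any rule with $B\subseteq X\setminus Y$ is applicable and does not support $Y$, so it has a head atom in $X\setminus Y$. Thus $X\setminus Y$ is a model. After at most $n$ such removals the model is stable, and hence minimal. ∎

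**Proof of Theorem 4.** Take disjoint classes $V_1,\dots,V_k$ of $N$ *vertex atoms* each. Take also an *edge atom* $e_{uv}=e_{vu}$ for any $u,v$ in different classes. The rules of $\Pi$ are
$$\begin{array}{ll}
e_{uv}\leftarrow u & (u,v \text{ in different classes}),\\
v\leftarrow (V_i\setminus\{v\})\cup\{e_{uv}:u\in V_j\} & (v\in V_i,\ j\ne i),\\
u\,;v\leftarrow & (u\ne v \text{ in the same class}),\\
\leftarrow \mathit{not}\ a & (\text{every atom } a).
\end{array}$$
The only model is the set $X$ of all atoms, and $R_1$ consists of the rules of the first two kinds. A *clique set* consists of one vertex atom from each class and all edge atoms between these.

Let $Y$ be $R_1$-unfounded, with at most one vertex atom per class. By the rules of the first kind, $Y$ contains both ends of each of its edge atoms. So it contains a vertex atom. By the rules of the second kind, each vertex atom of $Y$ has an edge atom in $Y$ leading to every other class. So $Y$ is a clique set. Conversely, no rule supports a clique set. In view of the disjunctive facts, the unfounded sets of $\Pi$ are exactly the clique sets.

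*Width.* Every applicable rule with a nonempty positive body is in $R_1$. So every critical set is a minimal $R_1$-unfounded set. Any two atoms of one class form an $R_1$-unfounded set. Hence a critical set is either such a pair or a clique set. An order respects its head cut if, within each class, the atoms of the set come last. This has probability at least $N^{-2}$ for a pair, and $N^{-k}$ for a clique set. So the width is at most $k\log N$.

*Length.* Identify each class with $\{1,\dots,N\}$. For a simple graph $H$ on this set, let $D_H$ consist of the edge atoms whose ends are not adjacent in $H$. By (∗), $X$ fails to be stable for $\Pi\cup D_H$ iff $H$ has a $k$-clique.

Taking $D=X$ shows that $X$ is a model of each $\Pi^i$. So $H$ has a $k$-clique iff $X\setminus D_H$ contains an unfounded set of some $\Pi^i$. We express this by a monotone circuit in the inputs $z_a=[a\notin D_H]$. Each input is a constant or an edge variable of $H$.

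- Let $\Pi^i$ be nondisjunctive. Repeat $n$ times, for all atoms $a$, the update $z_a:=z_a\wedge\bigwedge\bigvee_{b\in B}z_b$, where the conjunction is over the applicable rules with head $a$. This computes the union of the unfounded subsets of $X\setminus D_H$. Take the disjunction of the results.
- Let $\Pi^i$ be dual-normal. Then a nonempty intersection of two unfounded sets is unfounded, so the minimal unfounded sets are disjoint. Take the disjunction, over these sets, of the conjunction of their inputs.

If $S$ is the total length of the programs, the whole circuit has size $O(n^2S)$. For fixed $k\ge 3$, monotone circuits that detect $k$-cliques in graphs with $N$ vertices have size $\Omega(N^k/\log^kN)$ (Alon and Boppana 1987). Hence $S\ge N^k/n^3=2^w/n^3$ for large $N$. ∎

**Proof of Proposition 3.** Use atoms $x_i$, $y_j$, $\bar y_j$ and $t$, with the rules
$$x_i\leftarrow \mathit{not\ not}\ x_i\qquad y_j\,;\bar y_j\leftarrow\qquad y_j\leftarrow t\qquad \bar y_j\leftarrow t\qquad \leftarrow \mathit{not}\ t .$$
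For each term of $\Phi$, add a rule with head $t$. Its body represents the literals $y_j$, $\neg y_j$, $x_i$ and $\neg x_i$ by $y_j$, $\bar y_j$, *not not* $x_i$ and *not* $x_i$, respectively. While a rule with head $t$ has two positive body atoms $b,b'$, replace them by a new atom $c$ and add
$$c\leftarrow u,u'\qquad u\leftarrow b\qquad u'\leftarrow b'$$
with new atoms $u,u'$.

A model $X$ consists of an arbitrary choice of the $x_i$ together with all other atoms. A model of the reduct inside $X$ contains the same $x_i$ and at least one atom of each pair $y_j,\bar y_j$. If it contains $t$, it equals $X$. One without $t$ exists iff some assignment to the $y_j$ falsifies $\Phi$ under the chosen $x_i$. So a stable model exists iff the formula is true.

No head or positive body has more than two atoms. The $h$ heads with two atoms are pairwise disjoint, and so are the positive bodies with two atoms. Hence all cuts are matchings. A head cut has at most $h$ disjoint pairs, so its entropy is at most $h$. ∎

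**Proof of Theorem 5.** The first case follows from Proposition 2. In the second case, for every $k$, some pair in $\mathcal C$ has a matching of size $k$ in both graphs. By closure under subgraphs, $\mathcal C$ contains every pair of matchings. So the programs of Proposition 3 satisfy $\mathcal C$, which gives hardness. Membership in $\Sigma_2^p$ follows from (∗). ∎

**Proof of Proposition 4.** Membership follows from (∗). For hardness, take a CNF formula with nonempty clauses $1,\dots,k$, where $k\ge2$. Let $V_i$ have one atom for each literal of clause $i$. Use the rules $v\leftarrow V_{i+1}$ for $v\in V_i$, with indices modulo $k$. Add the fact $u\,;v\leftarrow$ whenever $u$ and $v$ stand for complementary literals.

With respect to the model of all atoms, a set is unfounded iff it meets every $V_i$ and contains no complementary pair. So this model is stable iff the formula is unsatisfiable.

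Let $Y$ be an elementary set with $|Y|\ge2$. Applying the definition to its singleton subsets shows that $Y$ meets every $V_i$. Choose $Z\subseteq Y$ with exactly one atom from each $V_i$. Every nonempty positive body meets $Z$, so $Z$ cannot be a proper subset of the elementary set $Y$. Thus $Y=Z$, and $Y$ has at most one atom in each positive body. ∎
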